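# Adversarial Reinforcement Learning in Constant Time per Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the minimax regret of adversarial Markov decision processes with unknown transitions and bandit feedback is attainable in worst-case constant time per step, up to a logarithmic factor and a lower-order term, against an oblivious adversary. We also give a much simpler constant-time algorithm that uses linear memory and withstands an adaptive adversary, at the price of one factor of the episode length.

## 1 Introduction

Sato and Ito [1] showed that an adversarial bandit can be played in constant expected time per round with the regret of EXP3. Two properties of EXP3 make this possible: an observation changes only one weight, and the probability needed for importance weighting can be read off directly.

Both properties fail once actions move the player between states. In a Markov decision process (MDP), one observed loss affects the value of every state that can lead to it. The probability of observing that loss depends on the whole policy and on unknown transitions. Standard algorithms therefore plan over the entire MDP after every episode. We ask whether optimal regret requires this much computation.

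The regret itself is now well understood. Let $S$ be the total number of states, $K$ the number of actions, $H$ the episode length and $T$ the number of episodes. The lower bound is $\Omega(H\sqrt{SKT})$ [2, 3]. The algorithms of Jin et al. [4] and Luo et al. [5] have regret linear in $S$. The dependence $\sqrt S$ was reached by Tiapkin et al. [6] with full information and by Kulkarni et al. [7] with bandit feedback, and Levy et al. [8] developed a model-free method based on self-normalization. Li and Tsuchiya [9] and Zhang [10] matched the lower bound up to logarithmic factors in the leading term. We know of no algorithm with that regret whose time per step is independent of the size of the MDP.

First, we give a model-free algorithm that overwrites one table entry per step and uses no importance weights. It takes $O(1)$ worst-case time per step and $O(SK)$ memory. For every $T$, its regret against an adaptive adversary is $\tilde O(H^2\sqrt{SKT})$ with high probability.

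This bound is a factor $H$ above the optimum. Running an optimal planner only occasionally does not close the gap, because freezing the policy for that long increases the leading term of the regret.

Our main result overcomes this obstacle. Between planning steps, the player occasionally repeats a single decision from a recent successful episode. We show that this earns a negative regret term that cancels the cost of freezing the policy. We obtain regret $O(H\sqrt{SKT}\ln T)$, plus a lower-order term, in $O(1)$ worst-case time per step. The constant in the running time does not depend on $S$, $K$, $H$ or $T$.

Finally, we show that the same method is optimal up to a logarithmic factor when only the total loss of each episode is observed. Table 1 collects the results.

**Table 1.** Regret bounds, omitting logarithmic factors and lower-order terms. The bound of Section 3 has no lower-order term. Sections 4 and 5 assume an oblivious adversary and have a large additive term $\mathrm{poly}(SK)\ln^4T$.

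| Algorithm | Computation | Regret |
|---|---|---|
| Jin et al. [4] | convex program per episode | $HS\sqrt{KT}$ |
| Luo et al. [5] | dynamic programming per episode | $H^2S\sqrt{KT}$ |
| Li and Tsuchiya [9] | optimization with an estimated model | $H\sqrt{SKT}$ (optimal) |
| Last observed values (Section 3) | $O(1)$ per step, worst case | $H^2\sqrt{SKT}$ |
| Imitation (Section 4) | $O(1)$ per step, worst case | $H\sqrt{SKT}$ (optimal) |
| Imitation, aggregate feedback (Section 5) | $O(1)$ per step, worst case | $H^{3/2}\sqrt{SKT}$ (optimal) |

## 2 Background: Adversarial MDPs

### 2.1 Problem Setting

The $S$ states are partitioned into $H$ layers, and the first layer consists of a single state $s_1$. There are $K\ge2$ actions. We write $x=(s,a)$ for a state–action pair and $N=SK$ for the number of pairs. Note that $H\le S\le N/2$.

A fixed, unknown kernel $P(\cdot\mid x)$ moves the player to the next layer. The last layer leads to a terminal state, at which all value functions are zero. The number of episodes $T\ge2$ is known. Episode $t$ proceeds as follows.

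1. The adversary chooses a loss function $\ell_t\in[0,1]^N$.
2. The player starts at $s_1$ and takes $H$ steps, visiting pairs $x_{t,1},\dots,x_{t,H}$.
3. After step $h$, the player sees $\ell_t(x_{t,h})$ and the next state.

An *adaptive* adversary may base $\ell_t$ on all earlier episodes. An *oblivious* adversary fixes all losses in advance.

For a policy $\pi$ and a kernel $P'$, let $q^{P',\pi}(x)$ be the probability of visiting $x$, and put $q^\pi=q^{P,\pi}$. For such a vector we write $q(s)=\sum_aq(s,a)$. The regret is
$$R_T=\sum_{t=1}^T\sum_{h=1}^H\ell_t(x_{t,h})-\min_\pi\sum_{t=1}^T\langle q^\pi,\ell_t\rangle .$$
Products and quotients of vectors are coordinatewise, $\|\cdot\|$ is the Euclidean norm, and $Pf(x)=\sum_{s'}P(s'\mid x)f(s')$.

### 2.2 Values and Advantages

Fix a policy $\pi$ and a loss function $c$. The value $V(s)$ is the expected loss from $s$ onward, and the advantage is $A(s,a)=c(s,a)+PV(s,a)-V(s)$. Along every trajectory,
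$$\sum_hc(x_h)-V(s_1)=\sum_hA(x_h)+\sum_h\big(V(s_{h+1})-PV(x_h)\big).$$
The definition of $V$, and the expectation of this identity under another policy $\pi'$, give
$$\sum_a\pi(a\mid s)A(s,a)=0,\qquad \langle q^{\pi'}-q^\pi,c\rangle=\langle q^{\pi'},A\rangle. \tag{1}$$
Under $\pi$, the terms on the right of the identity are martingale differences. Hence, if $c\in[0,1/H]^N$, we have the usual total variance bound
$$\sum_xq^\pi(x)\Big(A(x)^2+\operatorname{Var}_{s'\sim P(\cdot\mid x)}V(s')\Big)\le\frac14. \tag{2}$$

### 2.3 Computational Model

As in [1], arithmetic, elementary functions, memory accesses and random draws have unit cost, and a one-time initialization is allowed. An alias table [11] for a distribution on $K$ actions is built in $O(K)$ time and returns a sample in $O(1)$ worst-case time.

Our algorithms work in blocks of episodes. The next observation removes the pauses between blocks. It combines the double buffering of [1] with the alternating copies of Weinberger and Ordentlich [12].

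**Proposition 2.1.** *Suppose an algorithm uses blocks of $m$ episodes, $O(1)$ time per step inside a block, and $O(mH)$ time between blocks. Then two independent copies playing alternate blocks can be run in $O(1)$ worst-case time per step. The regret is at most the sum of the copies' regrets on their own episodes.*

*Proof.* Spread the between-block work of one copy over the $mH$ steps played by the other. The regret claim holds because the minimum of a sum is at least the sum of the minima. ∎

It therefore suffices to analyze one copy, tuned for $T$ and run for a fixed number $n\le T$ of episodes. The other copy may be regarded as part of the environment.

## 3 A Practical Constant-Time Algorithm

### 3.1 Proposed Method: Exponential Weights on Last Observed Values

A pair visited with probability $q$ keeps its last observation for about $1/q$ episodes. Summing the last observed values over time thus performs importance weighting without any knowledge of $q$.

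Given $\delta\in(0,1)$, set
$$\lambda=\ln\frac{2N}{\delta},\qquad \eta=\frac12\sqrt{\frac{H\ln K+\lambda}{NH^3T}},\qquad \gamma=\eta H^2 .$$
The algorithm keeps a table $Q$, initially zero. Let $Q_t$ be the table at the start of episode $t$. Blocks have $N$ episodes.

1. **Policy.** Throughout a block, play $\pi(a\mid s)\propto\exp(-\eta\sum_uQ_u(s,a))$, where $u$ ranges over the episodes of all earlier blocks.
2. **Overwriting.** At step $h$ of episode $t$, set $Q(x_{t,h})\leftarrow\ell_t(x_{t,h})+Q_t(x_{t,h+1})$. The last term is zero for $h=H$.
3. **Decay.** After each episode, divide the table by $1+2\gamma$. After each block, also multiply it by $e^{-\gamma N}$.

The update is SARSA [13] with step size one, and running exponential weights at each state goes back to Even-Dar et al. [14]. Waiting times also replace importance weights in geometric resampling [15], where they are simulated.

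Code 1 applies the decay through a common scale factor. In episode `j` of a block, the table equals `d**j * U`. At the end of each block, `C` equals $\sum_uQ_u$.

```python
U = np.zeros((S + 1, K))                  # row S is the terminal state
C = np.zeros((S, K))
d = 1 / (1 + 2 * gamma)
tail = lambda j: (d**j - d**N) / (1 - d)  # d^j + ... + d^(N-1)

while True:
    table = [Alias(np.exp(-eta * C[s])) for s in range(S)]
    C += tail(0) * U[:S]
    for j in range(N):                    # one block
        s = reset()
        a = table[s].sample()
        while s != S:                     # O(1) per step
            loss, s2 = step(a)
            a2 = table[s2].sample() if s2 != S else 0
            new = loss / d**j + U[s2, a2]
            C[s, a] += tail(j + 1) * (new - U[s, a])
            U[s, a] = new
            s, a = s2, a2
    U *= d**N * np.exp(-gamma * N)
```

**Code 1.** One copy of the algorithm. Initialization and the work between blocks take $O(N)$ time.

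### 3.2 Analysis

**Notation.** Let $\pi_t$ be the policy in episode $t$, $q_t=q^{\pi_t}$, and $\widehat V_t(s)=\sum_a\pi_t(a\mid s)Q_t(s,a)$. Let $Q_t^+$ be the table after episode $t$ and before the decay. By induction, entries in layer $h$ stay in $[0,H-h+1]$. Sums over $t$ run from $1$ to $n$.

We first show that the table is optimistic on average over time, however rarely a pair is visited.

**Proposition 3.1.** *For each pair $x$, with probability at least $1-e^{-\lambda}$,*
$$\sum_tQ_t(x)\le\sum_t\big(\ell_t(x)+P\widehat V_t(x)\big)+\frac{H\lambda}{\gamma}.$$

*Proof.* We omit $x$ from the notation and put $\omega_t=q_t+\gamma$. Between blocks, each action probability is multiplied by at least $e^{-\eta NH}$. Each trajectory probability, and hence $\omega_t$, is then multiplied by at least $e^{-\gamma N}$. The decay rule gives
$$\frac{Q_t^+}{\omega_t}\ge(1+2\gamma)\frac{Q_{t+1}}{\omega_{t+1}}\qquad\text{for every }t .$$
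Let $X_t=(Q_t^+-Q_t)/\omega_t$. Summing, and using $Q_1=0$ and $Q_{n+1}\ge0$, we obtain
$$\sum_tX_t\ge2\gamma\sum_t\frac{Q_t}{\omega_t}. \tag{3}$$

Condition on the past and on $\ell_t$. The pair is visited with probability $q_t$. Given a visit, $Q_t^+$ has mean $Z_t=\ell_t+P\widehat V_t$. Since $(Q_t^+-Q_t)^2\le H(Q_t^++Q_t)$,
$$\mathbb E_tX_t=\frac{q_t(Z_t-Q_t)}{\omega_t},\qquad \mathbb E_tX_t^2\le\frac{H(Z_t+Q_t)}{\omega_t}.$$
We have $|\gamma X_t/H|\le1$, and $e^u\le1+u+u^2$ for $|u|\le1$. Thus
$$\exp\Big(\frac\gamma H\sum_t\Big(X_t-\mathbb E_tX_t-\frac\gamma H\mathbb E_tX_t^2\Big)\Big)$$
has expectation at most one. By Markov's inequality, with probability at least $1-e^{-\lambda}$,
$$\sum_tX_t\le\sum_tZ_t-\sum_t\frac{(q_t-\gamma)Q_t}{\omega_t}+\frac{H\lambda}{\gamma}.$$
Combining this with (3) proves the claim. ∎

The term $\gamma$ in $\omega_t$ plays the role of implicit exploration [16], although the algorithm never computes $\omega_t$. Next, we show that the table accounts for nearly all of the player's loss.

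**Proposition 3.2.** *On every run,*
$$\sum_t\sum_h\ell_t(x_{t,h})\le\sum_tQ_t(x_{t,1})+NH+3\gamma NHT .$$

*Proof.* The updates telescope along a trajectory:
$$\sum_h\ell_t(x_{t,h})=Q_t(x_{t,1})+\sum_x\big(Q_t^+(x)-Q_t(x)\big).$$
For each pair they also telescope over time:
$$\sum_t(Q_t^+-Q_t)=Q_{n+1}+\sum_t(Q_t^+-Q_{t+1}).$$
The decay removes at most $2\gamma H$ per episode and a further $\gamma NH$ per completed block. The right-hand side is therefore at most $H+3\gamma HT$. ∎

**Theorem 3.3.** *With $O(1)$ worst-case time per step and $O(SK)$ memory, the player can guarantee against any adaptive adversary that, with probability at least $1-2\delta$,*
$$R_T\le10\sqrt{H^3SKT\big(H\ln K+\ln(2SK/\delta)\big)} .$$

*Proof.* Each state runs exponential weights on the block sums of $Q_t$. A block of $m\le N$ episodes has sums in $[0,mH]$. The standard analysis through Hoeffding's lemma [17, Section 2.2] gives, for every $(s,a)$,
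$$\sum_t\widehat V_t(s)\le\sum_tQ_t(s,a)+\frac{\ln K}{\eta}+\frac{\eta NH^2T}{8}.$$
With probability at least $1-\delta/2$, Proposition 3.1 holds at all pairs. Combine the two inequalities, average over $a\sim\pi(\cdot\mid s)$, and induct backward through the layers. Simultaneously for all policies $\pi$, this gives
$$\sum_t\widehat V_t(s_1)\le\sum_t\langle q^\pi,\ell_t\rangle+\frac{H\ln K+\lambda}{\eta}+\frac{\eta NH^3T}{8}.$$
By the Azuma–Hoeffding inequality, $\sum_t(Q_t(x_{t,1})-\widehat V_t(s_1))\le H\sqrt{T\lambda/2}$ with probability at least $1-\delta/2$. Proposition 3.2 then bounds the regret of one copy by
$$\frac{H\ln K+\lambda}{\eta}+\frac{25}{8}\eta NH^3T+H\sqrt{T\lambda/2}+NH .$$
Let $\rho=\sqrt{NH^3T(H\ln K+\lambda)}$. For $T\ge N$, the four terms are at most $2\rho$, $25\rho/16$, $\rho/2$ and $\rho/\sqrt2$, and their sum is below $5\rho$. For $T<N$, the regret is at most $HT\le\rho$. Proposition 2.1 completes the proof. ∎

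## 4 Minimax Regret in Constant Time

From now on the adversary is oblivious.

### 4.1 Background: The Cost of Freezing the Policy

Suppose the first action selects one of two disjoint chains of states. For each block of $m$ episodes, a fair coin decides which chain has loss one at every step, and the other has loss zero. A player who fixes a policy for each block has expected regret $\Omega(H\sqrt{mT})$.

Optimal regret thus allows a policy to be frozen for only $\tilde O(N)$ episodes, however large $T$ is. At constant time per step, this need not be enough even to read a transition table. We use much longer blocks, so the player must react to the losses within each block. A very crude reaction turns out to suffice.

### 4.2 Proposed Method: Infrequent Planning with Imitation

Divide all losses by $H$, so that the total loss of an episode lies in $[0,1]$. Set
$$\iota=5\ln T,\quad B=\lceil N^{11}\iota\rceil,\quad w=\sqrt{T/N}+8B^2,\quad \alpha=\frac{96}{w},\quad \theta=18HS\iota .$$
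A *round* consists of three consecutive episodes, and a block consists of $B$ rounds. In each round, a fresh uniformly random permutation assigns three roles to the episodes: *loss episode*, *transition episode* and *imitation episode*. Block $b$ has three phases.

**Planning.** Let $n_b(x)$ and $\hat P_b(\cdot\mid x)$ be the visit count and the empirical transition distribution of $x$ in the transition episodes of earlier blocks. Let $\mathcal P_b$ be the set of layered kernels $P'$ satisfying
$$\Big|\sqrt{P'(s'\mid x)}-\sqrt{\hat P_j(s'\mid x)}\Big|\le2\sqrt{\iota/n_j(x)}\quad\text{for all }j\le b,\ x,\ s'\text{ with }n_j(x)\ge1. \tag{4}$$
Define
$$\Omega_b=\{q^{P',\pi'}:P'\in\mathcal P_b,\ \pi'\text{ a policy}\}\cap[T^{-5},1]^N,$$
$$F_b(z)=\sum_{j<b}\langle z,\hat c_j\rangle-w\sum_x\ln z(x),$$
where the vectors $\hat c_j$ are defined below. Find a kernel $\bar P\in\mathcal P_b$ and a policy $\pi$ such that $z=z_b=q^{\bar P,\pi}$ lies in $\Omega_b$ and minimizes $F_b$ over $\Omega_b$ to within $1/T$. Build alias tables for $\pi$. If the solver of Proposition 4.5 finds no feasible point, play arbitrarily from then on.

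**Playing.** Loss episodes and transition episodes follow $\pi$. Let $Y_j\in[0,1]$ be the total loss of the loss episode in round $j$ of the block. The imitation episode of round $i$ is played as follows.

1. Draw $j\in\{1,\dots,B\}$ and $h\in\{1,\dots,H\}$ uniformly.
2. If $j<i$, then with probability $\alpha BH(1-Y_j)$ mark the pair $(s,a)$ visited at step $h$ of the loss episode of round $j$.
3. Follow $\pi$, except that if $(s,a)$ is marked and $s$ is reached, take action $a$.

The parameters satisfy $\alpha BH\le1$, so step 2 is well defined.

**Estimation.** Put
$$\epsilon^2=\theta\sum_x\frac{z(x)}{n_b(x)+1},\qquad \sigma=\sqrt B\,\epsilon,\qquad \beta=14N^2\sigma .$$
The block is *regular* if $\sigma\le1$. For an irregular block, set $\hat c_b=0$. For a regular block, compute the following from the block's data, for all pairs $y$ and states $s$.

- $\Lambda(y)$ is the total loss observed at $y$ in the loss episodes.
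- $\hat v(s)\in[0,1]$ is the average loss from $s$ onward among the loss episodes that visit $s$, or zero if there are none.
- $\nu(y)$ is the number of visits to $y$ in the transition episodes.
- $\Xi(y)$ is the sum of $\hat v(s')-\bar P\hat v(y)$ over the transitions $y\to s'$ in the transition episodes.

Let $f_y(x)$ and $f_y(s)$ be the probabilities, under $(\bar P,\pi)$, of visiting $y$ when starting from $x$ and from $s$. In particular, $f_y(y)=1$. Define
$$\kappa_y(s,a)=\frac{z(s,a)}{z(y)}\big(f_y(s,a)-f_y(s)\big),\qquad r(y)=1+\frac{Bz(y)-\nu(y)}{Bz(y)+1},$$
$$\hat G=\sum_y\big(r(y)\Lambda(y)+\Xi(y)\big)\kappa_y,\qquad \hat c_b(x)=\frac{\hat G(x)-\beta}{z(x)} .$$
The vector $\hat c_b$ is an optimistic estimate of the advantage of $\pi$ in the true MDP. The terms $r$ and $\Xi$ correct the error caused by using $\bar P$ in place of $P$.

Several ingredients are known. Planning over a confidence set of occupancy measures comes from [18, 4], and Lee et al. [19] used a logarithmic barrier there. Temporal-difference corrections of model error are central to Li and Tsuchiya [9], and $\hat G$ is in the spirit of doubly robust policy gradients [20]. Repeating an action in proportion to its reward is a classical reinforcement rule [21]. The new point is that such a rule, restarted in every block, pays for the planner's delay.

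### 4.3 Analysis of Imitation

**Assumption.** We assume $T\ge3B$, since Theorem 4.7 is trivial otherwise.

**Notation.** Fix a complete block and condition on all earlier blocks. Let $q=q^\pi$. Let $\bar\ell_i$ be the average of the three loss functions of round $i$, and let $A_i$ be the advantage of $\pi$ for $\bar\ell_i$ under $P$. Put $L=\sum_i\bar\ell_i$. Let $V$ and $A=\sum_iA_i$ be the value and advantage for $L$, and put $v=V/B$.

The adversary is oblivious, so these quantities are fixed. The loss episodes are mutually independent. The trajectories of the transition episodes are i.i.d. and independent of the loss episodes.

**Proposition 4.1.** *The player's expected loss in the block is at most*
$$3\langle q,L\rangle-\frac\alpha2\|qA\|^2+\frac{\alpha B}{8}.$$

*Proof.* The mark in round $i$ is independent of that round's permutation, so each role faces $\bar\ell_i$ in expectation. Without marks, the expected loss would be $3\langle q,L\rangle$. Changing the action at $s$ does not change the probability of reaching $s$. By (1), marking $(s,a)$ therefore adds exactly $q(s)A_i(s,a)$.

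Let $I_j(x)$ indicate that the loss episode of round $j$ visits $x$. Let $W_j(s)$ be the mean of $Y_j$ given that this episode visits $s$, with $W_j(s)=0$ if $q(s)=0$. The Markov property gives
$$\mathbb E[I_j(s,a)Y_j]=q(s,a)\big(W_j(s)+A_j(s,a)\big). \tag{5}$$
Thus $(s,a)$ is marked in round $i$ with probability
$$\alpha\sum_{j<i}q(s,a)\big(1-W_j(s)-A_j(s,a)\big).$$
Multiply by $q(s)A_i(s,a)$ and sum over pairs. The terms $1-W_j(s)$ vanish by (1). With the semidefinite form $\langle f,g\rangle_*=\sum_{s,a}q(s)q(s,a)f(s,a)g(s,a)$, the total effect of the marks is
$$-\alpha\sum_{j<i}\langle A_j,A_i\rangle_*=-\frac\alpha2\|A\|_*^2+\frac\alpha2\sum_i\|A_i\|_*^2 .$$
Since $q(s,a)\le q(s)\le1$, we have $\|A\|_*^2\ge\|qA\|^2$, and (2) gives $\|A_i\|_*^2\le1/4$. ∎

The variance of the mark does not appear in this bound. Only one state is affected, so the expected loss is exactly linear in the marking probabilities.

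### 4.4 Analysis of the Estimator

Let $\mathcal E_b$ be the event that $P$ satisfies (4) with half the stated radius. It is determined before block $b$, and $\mathcal E_{b+1}\subseteq\mathcal E_b$.

The Bernoulli divergence satisfies $\mathrm{kl}(\hat p,p)\ge(\sqrt{\hat p}-\sqrt p)^2$. Apply the Chernoff bound to each $x$, each $s'$ and each sample size up to $T$. A union bound shows that some $\mathcal E_b$ fails with probability at most $2NSTe^{-\iota}\le2/T^2$.

Let $d(x)=\|\sqrt{P(\cdot\mid x)}-\sqrt{\bar P(\cdot\mid x)}\|$. This bounds the total variation distance, so
$$|(P-\bar P)f(x)|\le\min\{1,d(x)\}\qquad\text{whenever }0\le f\le1. \tag{6}$$

**Proposition 4.2.** *On $\mathcal E_b$, we have $H\sum_xz(x)d(x)^2\le\epsilon^2$, and the probabilities $p,\bar p$ of any trajectory event under $(P,\pi)$ and $(\bar P,\pi)$ satisfy $|\sqrt p-\sqrt{\bar p}|\le\epsilon$. Moreover, over the whole run,*
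$$\mathbb E\sum_b\mathbf 1_{\mathcal E_b}\min\{1,\sigma_b^2\}\le D:=4\theta^2N^2\iota=O(N^6\iota^3).$$

*Proof.* On $\mathcal E_b$ we have $d(x)^2\le18S\iota/(n_b(x)+1)$, which gives the first claim.

Consider the trajectory law that uses $\bar P$ for the first $h$ transitions and $P$ afterward. The squared Euclidean distance between the square roots of the laws for $h-1$ and $h$ is the sum of $z(x)d(x)^2$ over layer $h$. By the triangle and Cauchy–Schwarz inequalities, the square roots of the two extreme laws are within distance $\epsilon$. Restricting both vectors to an event and comparing their norms gives the second claim.

Exchanging the kernels gives the same claim with $\tilde\epsilon^2=\theta\sum_xq(x)/(n_b(x)+1)$ in place of $\epsilon^2$. Hence $z\le2q+2\tilde\epsilon^2$, so $\epsilon^2\le4\theta N\tilde\epsilon^2$ and
$$\min\{1,\sigma^2\}\le4\theta^2N\sum_x\min\Big\{1,\frac{Bq(x)}{n_b(x)+1}\Big\}.$$
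Fix $x$ and put $k=n_b(x)+1$. The count increases by $\nu\sim\mathrm{Bin}(B,q(x))$. Since $\ln(1+\nu/k)\ge(\ln2)\min\{1,\nu/k\}\ge(\ln2)(1-(1-1/k)^\nu)$,
$$\mathbb E\ln\frac{k+\nu}{k}\ge(\ln2)\big(1-e^{-Bq(x)/k}\big)\ge\frac13\min\Big\{1,\frac{Bq(x)}k\Big\}.$$
Over the blocks, these logarithms telescope to at most $\ln(T+1)\le\iota/3$. ∎

The vector $\kappa_y$ describes how an observation at $y$ affects the decisions leading to it. There can be $H$ layers of such decisions, but its squared norm is only logarithmic. This gives the optimal dependence on $H$.

**Proposition 4.3.** *For every $y$, we have $\|\kappa_y\|_\infty\le1$ and $\|\kappa_y\|^2\le2\ln(1/z(y))\le2\iota$. Furthermore,*
$$zA=\sum_yz(y)\big(L(y)+(P-\bar P)V(y)\big)\kappa_y. \tag{7}$$

*Proof.* For $x=(s,a)$, both $z(x)f_y(x)$ and $z(s)f_y(s)$ are probabilities of events that include a visit to $y$. Thus
$$z(x)\max\{f_y(x),f_y(s)\}\le z(y), \tag{8}$$
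which proves the first bound.

Let $y$ lie in layer $h$. Under $(\bar P,\pi)$, the sequence $f_y(s_1),f_y(x_1),f_y(s_2),\dots,f_y(x_h)$ is a martingale that starts at $z(y)$ and ends in $\{0,1\}$. For $\varphi(t)=t\ln t$, the expectation of $\varphi$ therefore increases by $z(y)\ln(1/z(y))$ in total. The increase in each step is nonnegative by convexity. Keep only the steps from a state to a pair, and use $\varphi''(t)=1/t$ and (8). Omitting terms with a zero denominator, we get
$$z(y)\ln\frac1{z(y)}\ge\sum_{x=(s,a)}z(x)\frac{(f_y(x)-f_y(s))^2}{2\max\{f_y(x),f_y(s)\}}\ge\frac{z(y)}2\|\kappa_y\|^2 .$$

Finally, $c=L+(P-\bar P)V$ satisfies $c+\bar PV=L+PV$. Hence $V$ and $A$ are also the value and advantage of $\pi$ for the loss $c$ under $\bar P$. By linearity, $A(s,a)=\sum_yc(y)(f_y(s,a)-f_y(s))$, which gives (7). ∎

**Proposition 4.4.** *In a regular block on $\mathcal E_b$, the following hold.*

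*(a) $\|z\hat c_b\|_\infty\le w/4$ surely.*

*(b) $\|\mathbb E\hat G-zA\|_\infty\le\beta$.*

*(c) $\mathbb E\|\hat G-\mathbb E\hat G\|^2=O\big(\iota B(1+N^2\sigma^2)\big)$.*

*Proof.* **Part (a).** We have $|r|\le B$, $\sum_y\Lambda(y)\le B$ and $\sum_y|\Xi(y)|\le BH$. Thus $\|z\hat c_b\|_\infty\le B^2+BH+14N^2\le2B^2\le w/4$.

**Preliminary bounds.** Proposition 4.2 and $\epsilon^2\le1/B$ give, at every pair,
$$|q-z|\le2\epsilon\sqrt z+\epsilon^2\le3\epsilon\sqrt{z+1/B},\qquad q\le2z+2\epsilon^2\le2(z+1/B). \tag{9}$$
Let $\bar r=\mathbb Er=1+(z-q)/(z+1/B)$. Then $|\bar r|\le2$, and
$$B|z-q\bar r|=B\,\frac{|z-q|\,|z-q+1/B|}{z+1/B}\le9\sigma^2+3\sigma\le12\sigma. \tag{10}$$

Next, let $k\sim\mathrm{Bin}(B,q(s))$ count the loss episodes that visit $s$. The variable $k(\hat v(s)-v(s))$ is a sum of $B$ independent terms. The sum has mean zero, and each term has second moment at most $q(s)$. Also,
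$$Bq(s)|\hat v(s)-v(s)|\le|k(\hat v(s)-v(s))|+|k-Bq(s)|.$$
Each term on the right has second moment at most $Bq(s)$. Hence
$$q(s)\,\mathbb E(\hat v(s)-v(s))^2\le4/B. \tag{11}$$

**Part (b).** By independence, the coefficient of $\kappa_y$ in $\mathbb E\hat G$ is $q\bar rL+Bq(P-\bar P)\mathbb E\hat v$, evaluated at $y$. Subtracting the coefficient in (7) leaves
$$(q\bar r-z)L+B(q-z)(P-\bar P)v+Bq(P-\bar P)(\mathbb E\hat v-v).$$
We bound the absolute values of the three terms. The first is at most $12\sigma$ by (10). By (6), (9) and $\sqrt z\,d\le\epsilon$, the second is at most $3B\epsilon^2\le3\sigma$.

For the third, apply Proposition 4.2 to the event of visiting $y$ and to the event of making the transition $y\to s'$. Together these show that $\sqrt{q(y)P(s'\mid y)}$ and $\sqrt{q(y)\bar P(s'\mid y)}$ differ by at most $2\epsilon$. Since $q(y)P(s'\mid y)\le q(s')$,
$$q(y)\,|P(s'\mid y)-\bar P(s'\mid y)|\le4\epsilon\big(\sqrt{q(s')}+\epsilon\big).$$
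By (11), the third term is at most $4BS\epsilon(2/\sqrt B+\epsilon)\le12S\sigma$.

Each coefficient is therefore off by at most $27S\sigma\le14N\sigma$. Summing over $y$ with $\|\kappa_y\|_\infty\le1$ proves (b).

**Part (c).** Write $\hat G=G_1+G_2+G_3+G_4$, where
$$G_1=\sum_y\bar r(y)\Lambda(y)\kappa_y,\qquad G_2=\sum_y\big(Bq(y)-\nu(y)\big)\frac{\Lambda(y)}{Bz(y)+1}\kappa_y,$$
$$G_3=\sum_{y\to s'}\big(\hat v(s')-P\hat v(y)\big)\kappa_y,\qquad G_4=\sum_y\nu(y)\,(P-\bar P)\hat v(y)\,\kappa_y .$$
The sum in $G_3$ runs over the transitions observed in the transition episodes.

The vector $G_1$ is a sum of $B$ independent vectors, each of norm at most $2\sqrt{2\iota}$. So $\mathbb E\|G_1-\mathbb EG_1\|^2\le8\iota B$.

Given the loss episodes, $G_2$ is a sum of $B$ independent centered vectors, one per transition episode. The variable $H\Lambda(y)$ is at most a $\mathrm{Bin}(B,q(y))$ count, so (9) gives $\mathbb E\Lambda(y)^2\le6(Bz(y)+1)^2/H^2$. By Cauchy–Schwarz along a trajectory and $\sum_yq(y)=H$,
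$$\mathbb E\|G_2\|^2\le2\iota BH\sum_yq(y)\frac{6}{H^2}=12\iota B .$$

Given the loss episodes, the terms of $G_3$ are martingale differences. By (2) and (11),
$$\mathbb E\|G_3\|^2\le2\iota B\,\mathbb E\sum_yq(y)\operatorname{Var}_{P(\cdot\mid y)}\hat v\le2\iota B\Big(\frac12+\frac{8S}{B}\Big)\le2\iota B .$$

For $G_4$, use (6), Cauchy–Schwarz with $\sum_y\nu(y)=BH$, and $q\le2z+2\epsilon^2$:
$$\mathbb E\|G_4\|^2\le2\iota B^2H\sum_yq(y)\min\{1,d(y)^2\}\le4\iota B^2(1+HN)\epsilon^2=O(\iota BN^2\sigma^2).$$
The triangle inequality in $L^2$ proves (c). ∎

### 4.5 Running Time and Regret

Let $\pi^*$ be the best policy on the episodes of the copy under analysis, and put $q^*=q^{\pi^*}$. Obtain $P^\sharp$ and $\pi^\sharp$ from $P$ and $\pi^*$ by mixing in, with weight $T^{-2}$, the uniform distribution on the next layer and on the actions respectively. Put $u=q^{P^\sharp,\pi^\sharp}$. The two trajectories can be coupled to differ with probability at most $2H/T^2$, so
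$$u\ge T^{-4}/N,\qquad \|u-q^*\|_1\le4H^2/T^2. \tag{12}$$

**Proposition 4.5.** *The set $\Omega_b$ is convex and compact. On $\mathcal E_b$, it contains $u$, and the planning problem is solved within a fixed budget of $O(N^8\iota)$ operations.*

*Proof.* Use the flow variables $\phi(x,s')=z(x)P'(s'\mid x)$, including edges to the terminal state. Flow conservation, the constraints (4) and $z\ge T^{-5}$ are linear in $\phi$. They define a polytope of dimension at most $N^2$ whose image under $z(x)=\sum_{s'}\phi(x,s')$ is $\Omega_b$. The intervals in (4) can be intersected incrementally, leaving $O(N^2)$ constraints. The kernel and the policy are recovered from $\phi$ by normalization.

Every coordinate of the flow of $(P^\sharp,\pi^\sharp)$ is at least $T^{-8}$. Any unit flow within distance $T^{-10}$ of it has relative error at most $T^{-2}$ in each coordinate. Such a flow has $z\ge T^{-5}$, and its kernel satisfies $|P'-P|\le4T^{-2}$ entrywise. Hence $|\sqrt{P'}-\sqrt P|\le2/T\le\sqrt{\iota/T}$. On $\mathcal E_b$, the polytope therefore contains this ball in the affine space of unit flows.

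We use the following guarantee for the ellipsoid method [22, Theorem 2.4]. Suppose a convex body in dimension $m$ lies in a known ball of radius $R$ and contains a ball of radius $R_0$, and a convex function on it is bounded by $M\ge1$ in absolute value. Then $O(m^2\ln(2MRT/R_0))$ iterations find a feasible point within $1/T$ of the minimum. Here $M$, $R$ and $1/R_0$ are all $T^{O(1)}$, and each iteration costs $O(N^4)$ operations. ∎

**Proposition 4.6.** *On every run, if $\mathcal E_J$ holds, then*
$$\sum_{b\le J}\langle z_b-u,\hat c_b\rangle\le wN\iota+1+\frac8w\sum_{b\le J}\|z_b\hat c_b\|^2 .$$

*Proof.* Let $z^\circ$ be the exact minimizer of $F_b$ on $\Omega_b$, and put $\psi(t)=t-1-\ln t$. First-order optimality gives
$$F_b(z')-F_b(z^\circ)\ge w\sum_x\psi\big(z'(x)/z^\circ(x)\big)\qquad\text{for }z'\in\Omega_b .$$
Taking $z'=z_b$ shows that $z^\circ\le2z_b$, because $1/(wT)<\psi(1/2)$. By Proposition 4.4(a), the vector $g=z^\circ\hat c_b/w$ satisfies $\|g\|_\infty\le1/2$.

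For a scalar $|\xi|\le1/2$, we have $\max_{t>0}\{(1-t)\xi-\psi(t)\}=\xi-\ln(1+\xi)\le\xi^2$. Applying this with $\xi=\pm g(x)$ yields
$$|\langle z'-z^\circ,\hat c_b\rangle|\le F_b(z')-F_b(z^\circ)+w\|g\|^2 .$$
Use this once for an arbitrary $z'\in\Omega_b$ and once for $z_b$. We obtain
$$\min_{\Omega_b}F_{b+1}\ge\min_{\Omega_b}F_b+\langle z_b,\hat c_b\rangle-\frac1T-\frac8w\|z_b\hat c_b\|^2 .$$
The sets $\Omega_b$ decrease, so these inequalities telescope. To finish, note that $F_1\ge0$ on $\Omega_1$ and that $F_{J+1}(u)\le\sum_{b\le J}\langle u,\hat c_b\rangle+wN\iota$. ∎

**Theorem 4.7.** *With $O(1)$ worst-case time per step, the player can guarantee against any oblivious adversary with losses in $[0,1]$ that*
$$\mathbb ER_T=O\big(H\sqrt{SKT}\ln T+H(SK)^{23}\ln^4T\big).$$
*The memory and the initialization time are $\mathrm{poly}(SK)\ln T$.*

*Proof.* Within a block, the player samples from alias tables, records observations, and looks up at most one recorded pair per episode. Estimation and planning take $O(BH+N^8\iota)=O(BH)$ time. Proposition 2.1 gives the running time, and it remains to bound the regret of one copy in the normalized losses.

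Call a complete block *good* if it is regular and $\mathcal E_b$ holds. This is determined before the block starts. By Proposition 4.2 and the bound on the failure probability, all other blocks, including a final incomplete one, contribute $O(BD)$ in expectation.

Fix a good block and condition on the past. Since $z(s,a)=z(s)\pi(a\mid s)$, equation (1) gives $\langle z,A\rangle=0$, even though $z$ comes from the kernel $\bar P$. Hence
$$\langle q-q^*,L\rangle=-\langle q^*,A\rangle=\langle z-u,A\rangle+\langle u-q^*,A\rangle .$$
Proposition 4.4(b) gives $0\le A-\mathbb E\hat c_b\le2\beta/z$. Together with (12) and $|A|\le B$, this yields
$$\langle q-q^*,L\rangle\le\mathbb E\langle z-u,\hat c_b\rangle+2N\beta+\frac{4H^2B}{T^2}. \tag{13}$$

Each coordinate of $\mathbb E[z\hat c_b]-qA$ is at most $2\epsilon B+2\beta=O(\sqrt B\sigma)$ in absolute value. Proposition 4.4(c) then gives
$$\mathbb E\|z\hat c_b\|^2\le2\|qA\|^2+O\big(\iota B(1+N^2\sigma^2)\big). \tag{14}$$
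The term $\|qA\|^2$ can be of order $B^2$. It is the cost of freezing the policy.

Apply Proposition 4.6 with $J$ the last complete block for which $\mathcal E_J$ holds. Irregular blocks have $\hat c_b=0$, so both of its sums run over the good blocks. Take expectations and combine the result with (13), (14) and Proposition 4.1. For each good block, the coefficient of $\|qA\|^2$ in the resulting bound is
$$3\cdot\frac8w\cdot2-\frac\alpha2=0 .$$
Over the good blocks, $\mathbb E\sum_b\sigma_b^2\le D$, and so $\mathbb E\sum_b\sigma_b\le\sqrt{TD/B}$. The expected regret is therefore
$$O\Big(wN\iota+\frac{T\iota}{w}+\frac{\iota N^2BD}{w}+N^3\sqrt{\frac{TD}{B}}+BD\Big). \tag{15}$$
Substituting $B$, $w$ and $D=O(N^6\iota^3)$ gives $O(\sqrt{NT}\,\iota+N^{23}\iota^4)$. Multiplying by $H$ restores the original scale. ∎

We have not optimized the exponent of the additive term. Its size makes Theorem 4.7 a statement about long runs, whereas Theorem 3.3 has no such term.

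## 5 Extension to Aggregate Feedback

Under aggregate feedback, the player sees the trajectory and its total loss, but not the individual losses. Lancewicki and Mansour [23] proved a lower bound of $\Omega(H^2\sqrt{S'KT})$ for MDPs with $S'$ states per layer. In our notation this is $\Omega(H^{3/2}\sqrt{SKT})$.

Imitation already uses only total losses, so only the estimator needs to change. With $I_i(s)=\sum_aI_i(s,a)$, define the REINFORCE estimator [24]
$$\Gamma(s,a)=\sum_{i=1}^BY_i\big(I_i(s,a)-\pi(a\mid s)I_i(s)\big).$$
Run the algorithm of Section 4 with $\hat G=r\Gamma$, $w=\sqrt{HT/N}+8B^2$ and $\alpha=96/w$.

**Theorem 5.1.** *Under aggregate feedback and an oblivious adversary, the player can guarantee, with $O(1)$ worst-case time per step,*
$$\mathbb ER_T=O\big(H^{3/2}\sqrt{SKT}\ln T+H(SK)^{23}\ln^4T\big).$$

*Proof.* We check the counterpart of Proposition 4.4. Part (a) holds because $|r|\le B$ and $|\Gamma|\le B$. By (5) and (1), $\mathbb E\Gamma=qA$. Since $r$ and $\Gamma$ are independent, (10) gives $\|\mathbb E\hat G-zA\|_\infty\le12\sigma\le\beta$, which is part (b).

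For the variance, write $\hat G=\bar r\Gamma+(r-\bar r)\Gamma$. The first term is a sum of $B$ independent vectors of squared norm at most $8H$. For the second, (9) gives at each pair
$$\mathbb E(r-\bar r)^2\le\frac{2}{Bz+1},\qquad \mathbb E\Gamma^2\le B^2q^2+Bq\le3Bq(Bz+1).$$
Hence $\mathbb E\|(r-\bar r)\Gamma\|^2\le6BH$, and part (c) holds with the bound $O(BH)$.

The proof of Theorem 4.7 now applies with $TH/w$ in place of $T\iota/w$ in (15). ∎

## 6 Conclusion

For tabular adversarial MDPs with an oblivious adversary, constant time per step costs at most a logarithmic factor in the leading term of the regret. This holds under both bandit and aggregate feedback, because imitating one recent decision offsets the cost of planning infrequently. Against an adaptive adversary, a table of last observed values comes within a factor $\tilde O(H)$ of the optimum using linear memory. It remains open whether one constant-time algorithm can combine the optimal dependence on $H$ with linear memory, an adaptive adversary and no additive term.
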